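# Learning Context Free Languages with the Whole Concept Lattice in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark's theorem states that context free languages whose non-terminals are each defined by at most $f$ contexts can be identified in the limit from positive data and membership queries. His learner and its context free successors list the candidate rules, of which there are $s^{\Theta(f)}$ on data of size $s$, and then eliminate the wrong ones. We give a learner that needs no bound on $f$, has update time of fixed polynomial degree, and converges to a context free grammar. It also maintains a classifier which makes at most $s^{O(\sqrt{f\log(2nf\ell)})}$ errors on any sequence of strings of length at most $\ell$. Here $n$ is the number of target rules and $s$ is the size of the data by the time the target's contexts and rule shapes have appeared. The exponent in the total cost of learning thus falls from $f$ to about $\sqrt f$. For fixed $f$, a second learner makes only $O(\ell nf\log s)$ errors when given such data at the outset. Both results extend to the larger classes of Kanazawa and Yoshinaka. An exponent of $f^\alpha$ with $\alpha<1/3$ would improve on the Klivans–Servedio bound for learning DNF formulas.

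## 1 Introduction

Distributional methods have provided many of the known algorithms for inferring context free grammars (CFGs) from strings. Early work used congruence classes as non-terminals [2]. Clark [1] used instead the concepts of the syntactic concept lattice, where a set of contexts defines the set of strings accepted by all of them. His main theorem is that, for each fixed $f$, the class $\mathcal L_{\rm FCP}(f)$ of languages needing at most $f$ contexts per non-terminal is identifiable in the limit from positive data and membership queries.

Yoshinaka [3] gave a simpler learner, and Leiß [4] corrected the original one. Kanazawa and Yoshinaka weakened the condition on the grammar [5], and then enlarged the class by allowing negated contexts [6] and extended regular expressions over contexts [7]. These learners all build every candidate rule up to a fixed complexity and discard the rules that are refuted. The update time has degree proportional to $f$, and a counterexample is only guaranteed to remove one candidate. Distributional lattice grammars [8] are a context sensitive representation that avoids $f$ in the update time, but we know of no subexponential bound on the errors made while learning them.

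Update time alone says little, since enumeration with delays makes it polynomial for the whole context free class [9]. We therefore also count the errors that a learner makes on strings, positive or negative, chosen by an adversary. Together the two quantities bound the total cost of learning.

Suppose that the target has $n$ rules, that a sample of size $s$ exhibits its contexts and rule shapes, and that all strings have length at most $\ell$. Our results are as follows.

| Learner | Needs $f$ | Degree of update time | Errors |
|---|---|---|---|
| Rule elimination | yes | $\Theta(f)$ | $s^{O(f)}$ |
| Theorem 1 | no | constant | $s^{O(\min\{f,\sqrt{f\log(2nf\ell)}\})}$ |
| Theorem 2 | yes | $\Theta(f)$ | $O(\ell nf\log s)$ |

Both learners converge to a correct CFG, so each theorem contains Clark's. When $s,n,\ell$ are polynomial in $f$, Theorem 1 lowers the total cost from $2^{\Theta(f\log f)}$ to $2^{O(\sqrt f\log^{3/2}f)}$. When $f$ is constant, Theorem 2 reduces the dependence of the error bound on $s$ from polynomial to logarithmic. The error bounds concern classifiers that accompany the grammars and are not themselves CFGs.

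Several tools come from the learning of Boolean functions. Square root savings through approximating polynomials were used for DNF formulas in [10, 11]. Perceptrons with kernels over all conjunctions are studied in [12], and [13] analyses a kernel learner through an approximating polynomial. Summing feature vectors over a bag of instances appears in [14]. Our second learner uses the doubling and elimination of Winnow [15], the raising of weights on a cut from [16], and the greedy packing of [17].

What a grammar adds is recursion with hidden structure. When a sentence is wrongly rejected, the learner does not know which substring, which context or which rule is responsible. Our main step is to show that an update averaged over all the possibilities still makes progress, at a cost that enters the exponent only through a logarithm.

## 2 Distributional Lattice

### 2.1 Notation

The target is a language $L\subseteq\Sigma^*$, and $\lambda$ is the empty string. One query decides whether $\lambda\in L$, and every hypothesis records the answer separately. From now on we compare languages on non-empty strings only, and we ignore the trivial case $L\subseteq\{\lambda\}$. The *size* of a list of strings is $2+\sum(|w|+1)$. Logarithms are to base 2.

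We fix a constant $k\ge2$ bounding the number of non-terminals on the right of a rule; in [1], $k=2$. A *frame* of arity $j$, where $0\le j\le k$, is an expression $\pi=u_0\Box u_1\cdots\Box u_j$ with $u_h\in\Sigma^*$, other than $\lambda$ and $\Box$. Filling its holes with $\mathbf y=(y_1,\dots,y_j)$ gives $\pi[\mathbf y]$.

Tuples of strings always have non-empty components, so $\pi[\mathbf y]$ is longer than each $y_h$. A frame $\pi$ *occurs* in $w$ if some $\pi[\mathbf y]$ is a substring of $w$. Functions and inclusions are applied to tuples componentwise. Rules have the form $A\to\pi[\mathbf B]$.

### 2.2 Tests and concepts

A context $(l,r)$ can be regarded as a test, which a string $x$ passes if $lxr\in L$. We need very few properties of these tests.

A *test system* computes from a finite set $E$ of strings, in polynomial time, a finite set of tests said to be *available* from $E$. This set grows monotonically with $E$ and always contains the test "$x\in L$". Whether a string passes a test must be decidable in polynomial time using membership queries. There are three main examples:

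- the contexts occurring in $E$, as in [1];
- those contexts and their negations, as in [6];
- extended regular expressions of bounded size over those contexts, as in [7].

We fix a test system. Constants in $O(\cdot)$ depend only on it and on $k$. For a set $T$ of tests, the concept $T'$ is the set of strings passing all of them. Dually, $\tau(x)$ is the set of tests passed by $x$.

**Definition 1.** A *description of width $f$* of $L$ consists of a grammar $G_*$ for $L$ without useless symbols and, for each non-terminal $A$, a non-empty set $F_A$ of at most $f$ tests, such that:

1. the tests are available from some finite subset of $L$;
2. for the start symbol $S$, the set $F_S$ contains just the test "$x\in L$";
3. $\pi[F_{B_1}',\dots,F_{B_j}']\subseteq F_A'$ for every rule $A\to\pi[B_1,\dots,B_j]$.

We write $\mathcal L(f)$ for the class of languages with such a description, and $\mathcal L(\infty)=\bigcup_f\mathcal L(f)$.

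This is the sound pre-fixed point condition of [5]. When the tests are contexts, $\mathcal L_{\rm FCP}(f)\subseteq\mathcal L(f)$. To see this, take a reduced grammar in which each $A$ generates exactly $F_A'$. Replace $F_S$ by $\{(\lambda,\lambda)\}$, and replace any empty $F_A$ by one context in which $A$ occurs. Then remove empty rules, unit rules and useless symbols. Each new rule abbreviates an old derivation, so condition 3 is preserved.

## 3 Grammar

We number the tests $1,2,\dots$ and identify each with its number, test 1 being "$x\in L$". A hypothesis uses a finite set $F\ni1$ of tests and a finite set $\Pi$ of frames.

A *head* is a pair $\eta=(i,\pi)\in F\times\Pi$. An *instance* is a pair $(\eta,\mathbf P)$, where $\mathbf P$ has one non-empty subset of $F$ for each hole of $\pi$. The instance is *invalid* if there is a tuple $\mathbf y$ with

$$\mathbf P\subseteq\tau(\mathbf y)\quad\text{and}\quad i\notin\tau(\pi[\mathbf y]).$$

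The hypothesis stores a finite set $Z$ of invalid instances. We call $(\eta,\mathbf P)$ *blocked* if $\mathbf P\subseteq\mathbf Q$ for some $(\eta,\mathbf Q)\in Z$. Every blocked instance is invalid.

It also stores a family $V$ of subsets of $F$, which contains $\emptyset$ and $\{1\}$. This determines a CFG $G$. Its non-terminals are the non-empty members of $V$, and its start symbol is $\{1\}$. For $\pi\in\Pi$, it has the rule $T\to\pi[\mathbf U]$ whenever $((i,\pi),\mathbf U)$ is unblocked for every $i\in T$.

### 3.1 The whole lattice

The classifier uses all subsets of $F$, without listing them. For a finite set $T$ of positive integers put $\rho(T)=\prod_{i\in T}(i+1)^{-1}$. Then

$$\sum_T\rho(T)^2=\prod_{i\ge2}(1+i^{-2})\le\prod_{i\ge2}(1-i^{-2})^{-1}=2. \tag{1}$$

For a tuple of sets, let $\rho(\mathbf T)$ be the product over its components. The vector $\phi(\mathbf P)$ has one coordinate for each tuple $\mathbf T$ of finite sets of the same arity as $\mathbf P$. That coordinate is $\rho(\mathbf T)$ if $\mathbf T\subseteq\mathbf P$, and 0 otherwise. In particular, the coordinate at $(\emptyset,\dots,\emptyset)$ is always 1. Inner products are easy to compute:

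$$\langle\phi(\mathbf P),\phi(\mathbf Q)\rangle=\prod_h\ \prod_{i\in P_h\cap Q_h}\bigl(1+(i+1)^{-2}\bigr)\le R,\qquad R:=2^k. \tag{2}$$

Each head $\eta$ has a vector $v_\eta$, stored as a rational combination of vectors $\phi(\mathbf Q)$. The *score* of an instance $(\eta,\mathbf P)$ is $\langle v_\eta,\phi(\mathbf P)\rangle$. The instance is *active* if at least one of the following holds:

- its score is positive;
- $(\eta,\mathbf U)$ is unblocked for some tuple $\mathbf U\subseteq\mathbf P$ of non-empty members of $V$.

By induction on length, define

$$D_H(x)=\{i\in F:\ x=\pi[\mathbf y]\text{ for some }\pi\in\Pi\text{ and }\mathbf y\text{ with }((i,\pi),D_H(\mathbf y))\text{ an active instance}\}.$$

The classifier $H$ accepts $x$ if $1\in D_H(x)$. As in a distributional lattice grammar [8], parsing keeps one set of tests for each substring. The corresponding set for the CFG is

$$D_G(x)=\bigcup\{T: T\Rightarrow_G^*x\}.$$

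**Lemma 1.** *We have $D_G(x)\subseteq D_H(x)$, and $x\in L(G)$ if and only if $1\in D_G(x)$. For $D=D_G$ as well as $D=D_H$, if $i\in D(x)$ then $x=\pi[\mathbf y]$ for some active instance $((i,\pi),D(\mathbf y))$.*

*Proof.* Suppose that $i\in T$, that $T\to\pi[\mathbf U]$ is a rule, and that $\mathbf U\Rightarrow^*\mathbf y$. Then $\mathbf U\subseteq D_G(\mathbf y)$ and $((i,\pi),\mathbf U)$ is unblocked. This proves the last claim for $D_G$; for $D_H$ it is the definition. By induction on length we also have $\mathbf U\subseteq D_H(\mathbf y)$, so $i\in D_H(\pi[\mathbf y])$. Finally, if $1\in T$ then $\{1\}\to\pi[\mathbf U]$ is also a rule. ∎

## 4 Inference

We now examine what can be learned from each kind of error. Let $D$ be $D_G$ or $D_H$. A *violation* over a set $K$ of non-empty strings is a head $\eta=(i,\pi)$ with a tuple $\mathbf y$ over $K$ such that

$$(\eta,D(\mathbf y))\text{ is an active instance},\qquad D(\mathbf y)\subseteq\tau(\mathbf y),\qquad i\notin\tau(\pi[\mathbf y]).$$

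The instance in a violation is invalid.

**Lemma 2.** *If $K$ is closed under non-empty substrings and there is no violation over $K$, then $D(x)\subseteq\tau(x)$ for every $x\in K$. In particular, every accepted string of $K$ is in $L$.*

*Proof.* Let $i\in D(x)$, and write $x=\pi[\mathbf y]$ as in Lemma 1. By induction on length, $D(\mathbf y)\subseteq\tau(\mathbf y)$. As there is no violation, $i\in\tau(x)$. ∎

A false acceptance therefore identifies a particular wrong instance. A false rejection is less informative.

Fix a description of width $f$ with $n$ rules. We call a hypothesis *adequate* if $F$ contains every $F_A$ and $\Pi$ contains every frame of $G_*$. An instance $((i,\pi),\mathbf P)$ is *required* if $G_*$ has a rule $A\to\pi[\mathbf B]$ with $i\in F_A$ and $F_{\mathbf B}\subseteq\mathbf P$. By condition 3 of Definition 1, a required instance is never invalid.

For a string $w$ and a head $\eta=(i,\pi)$, define the *bag*

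$$B_\eta(w)=\{D_H(\mathbf y):\ \pi[\mathbf y]\text{ is a substring of }w\text{ and }(\eta,D_H(\mathbf y))\text{ is an inactive instance}\}.$$

An occurrence of $\pi[\mathbf y]$ is determined by its starting position and the lengths of the $y_h$. Hence $|B_\eta(w)|\le|w|^{k+1}$.

**Lemma 3.** *Suppose the hypothesis is adequate.*

*(a) If every $F_A$ is in $V$, then $G$ and $H$ accept all of $L$.*

*(b) If $H$ rejects $w\in L$, then there is a required instance $(\eta,\mathbf P)$ with $\mathbf P\in B_\eta(w)$.*

*Proof.* (a) Required instances are unblocked. So each rule $A\to\pi[\mathbf B]$ of $G_*$ gives a rule $F_A\to\pi[F_{\mathbf B}]$ of $G$, and $L\subseteq L(G)$. The claim for $H$ follows by Lemma 1.

(b) Take a derivation tree of $w$ in $G_*$. Call a node with label $A$ and yield $x$ deficient if $F_A\not\subseteq D_H(x)$. The root is deficient, so some deficient node has no deficient child. Let its rule be $A\to\pi[\mathbf B]$ and its yield $\pi[\mathbf y]$, and pick $i\in F_A\setminus D_H(\pi[\mathbf y])$. Since $F_{\mathbf B}\subseteq D_H(\mathbf y)$, the pair $((i,\pi),D_H(\mathbf y))$ is a required instance. It is inactive by the choice of $i$. ∎

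The learner cannot tell which member of which bag is required. For the analysis we therefore construct vectors under which one required instance outweighs all the other members of the bags. We use the following published result.

**Fact** (Buhrman, Cleve, de Wolf and Zalka [18]; see also [19]). *There is a constant $C\ge1$ such that, for every $a$ and every $0<\varepsilon\le1/3$, some real multilinear polynomial of degree at most $C\sqrt{a\log(1/\varepsilon)}$ is within $\varepsilon$ of the conjunction of $a$ bits at every point of $\{0,1\}^a$.*

The result is usually stated for $\varepsilon\ge2^{-a}$. For smaller $\varepsilon$ the product of the bits will do.

Let $I$ be the set of pairs $(i,\pi)$ for which $G_*$ has a rule $A\to\pi[\mathbf B]$ with $i\in F_A$. Put $q=|I|\le nf$. Let $N\ge2$ be an integer at least as large as the number of every test in the description.

**Lemma 4.** *Let $\Lambda\ge4$ and $d=\lceil C\sqrt{kf\log(n\Lambda)}\rceil$. For each $\eta\in I$ there is a vector $u_\eta$ of norm at most $n\Lambda N^{O(d)}$ such that*

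$$\langle u_\eta,\phi(\mathbf P)\rangle\ge\Lambda-3\ \text{ if }(\eta,\mathbf P)\text{ is required},\qquad -3\le\langle u_\eta,\phi(\mathbf P)\rangle\le-1\ \text{ otherwise}.$$

*The vector does not depend on the hypothesis.*

*Proof.* Let $\eta=(i,\pi)$, and consider each rule $A\to\pi[\mathbf B]$ with $i\in F_A$. The condition $F_{\mathbf B}\subseteq\mathbf P$ is a conjunction of at most $kf$ bits of the form "$c\in P_h$", with $c\le N$. Approximate it within $1/(n\Lambda)$ by a multilinear polynomial of degree at most $d$. Let $g$ be the sum of these polynomials, of which there are at most $n$. Then $\Lambda g$ is within 1 of $\Lambda$ times the number of conjunctions satisfied. So $\Lambda g-2$ obeys the stated inequalities.

It remains to express $\Lambda g-2$ as an inner product. Each approximating polynomial has at most $(kN+1)^d$ monomials. Its values on the cube have absolute value at most 2, so by Möbius inversion its coefficients have absolute value at most $2^{d+1}$. A monomial is the indicator of $\mathbf T\subseteq\mathbf P$ for some $\mathbf T$ with at most $d$ elements in total. It therefore equals coordinate $\mathbf T$ of $\phi(\mathbf P)$ multiplied by $1/\rho(\mathbf T)\le(N+1)^d$. Hence $\Lambda g-2=\langle u_\eta,\phi(\cdot)\rangle$ for a vector with

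$$\|u_\eta\|\le2+n\Lambda\,(kN+1)^d\,2^{d+1}(N+1)^d. \qquad ∎$$

## 5 Learning Model

The learner has a membership oracle for $L$. It receives a finite initial sample $E_0$, possibly empty, and then a sequence $w_1,w_2,\dots$ in which every string of $L$ appears. The sequence may also contain strings outside $L$. The model of [1] is the special case where it contains none and $E_0=\emptyset$. Put $E_t=E_0\cup\{w_1,\dots,w_t\}$.

After step $t\ge0$ the learner outputs a CFG $G_t$ and a classifier $H_t$ that can be evaluated in polynomial time. It *identifies $L$ in the limit* if both sequences are eventually constant and both limits define $L$. It makes an *error* at step $t$ if $H_{t-1}$ misclassifies $w_t$. Since non-members may appear, a learner cannot avoid errors by accepting everything while it waits. Update time is measured against the size of the data read so far.

The data *expose* a description at step $t_0$ if its tests are available from $E_{t_0}$ and its frames occur in $E_{t_0}$. Every description is exposed at some finite step. We write $s$ for the size of $E_0,w_1,\dots,w_{t_0}$, so $t_0\le s$. Our bounds hold for every description and any data that expose it. The learner is not told $t_0$, $s$ or $n$.

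Let $K_t$ consist of the non-empty substrings of $E_t$ and the first $t$ non-empty strings in length-lexicographic order. This set is closed under non-empty substrings, and every non-empty string eventually belongs to it.

The additional strings are there for general test systems. When the tests are contexts, each $y_h$ in a violation passes some test and so is a substring of a sentence. Overgeneration is then always revealed by at most $k$ positive examples.

## 6 Algorithm

Tests and frames are numbered separately, in the order in which the data make them available. All ties and choices are resolved by a fixed rule.

The learner performs two independent runs of Algorithm 1. The *plain run* uses $D=D_G$, keeps every vector zero, and supplies $G_t$. The *scored run* uses $D=D_H$ and supplies $H_t$.

---

**Algorithm 1.** Start with $F=\{1\}$, $\Pi=\emptyset$, $V=\{\emptyset,\{1\}\}$ and $Z=\emptyset$. The vector of a new head is zero. At step $t\ge1$, carry out the first case that applies.

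1. **Negative revision.** There is a violation $(\eta,\mathbf y)$ over $K_t$. Put $\mathbf P=D(\mathbf y)$ and add $(\eta,\mathbf P)$ to $Z$. If its score is positive, subtract $\phi(\mathbf P)$ from $v_\eta$.
2. **Positive revision.** Some $w\in E_t\cap L$ is rejected. Suppose this is the $p$-th positive revision.
   - In the scored run, compute all the bags $B_\eta(w)$. Then, for each non-empty bag, add to $v_\eta$ the mean of $\phi(\mathbf P)$ over $\mathbf P\in B_\eta(w)$.
   - Extend $F$ and $\Pi$ to all available tests and frames with numbers at most $p+1$.
   - Among the subsets of $F$ outside $V$, if there are any, add to $V$ one with the largest $\rho$.
3. Otherwise change nothing.

---

The family $V$ guarantees convergence however long the strings become. The vectors give the smaller error bound. The learner never constructs the polynomials of Lemma 4.

### 6.1 Proof

**Theorem 1.** *The learner identifies $\mathcal L(\infty)$ in the limit, with update time bounded by one polynomial that is independent of the target. Suppose that data of size $s$ expose a description of width $f$ with $n$ rules. Then $G_t$ and $H_t$ change at most $s^{O(f)}$ times. Moreover, as long as all strings received have length at most $\ell$, the number of errors and the number of changes of $H_t$ are at most*

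$$s^{O\left(\min\left\{f,\ \sqrt{f\log(2nf\ell)}\right\}\right)}. \tag{3}$$

We prove this through three lemmas. Only polynomially many tests and frames are available from data of size $s$. So we can choose $N=s^{O(1)}$, with $N\ge s$, that bounds the numbers of all tests and frames in the description. The $N$-th positive revision, if it happens, takes place at a step $t\ge N\ge t_0$. The hypothesis is adequate from then on.

**Lemma 5.** *Each run makes at most $N+2(N+1)^{2f}$ positive revisions.*

*Proof.* At any positive revision after the $N$-th, some $F_A\subseteq F$ is missing from $V$, by Lemma 3(a). The set added to $V$ therefore has $\rho\ge\rho(F_A)\ge(N+1)^{-f}$. By (1), at most $2(N+1)^{2f}$ sets have this property. ∎

Next, observe that

$$\text{each addition to or subtraction from }v_\eta\text{ increases }\|v_\eta\|^2\text{ by at most }R. \tag{4}$$

Indeed, the change $z$ has $\|z\|^2\le R$, by (2) and convexity. It also has $\langle v_\eta,z\rangle\le0$, because members of a bag have non-positive scores and a subtraction occurs only at a positive score.

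**Lemma 6.** *If a run has made $p$ positive revisions, it has made at most $(p+2)^{O(1)}$ negative revisions.*

*Proof.* There are at most $(p+1)^2$ heads, and $|V|\le p+2$. In a negative revision without subtraction, the instance is active because of an unblocked $(\eta,\mathbf U)$ with components in $V$. The revision blocks $(\eta,\mathbf U)$ permanently. So there are at most $(p+1)^2(p+2)^k$ such revisions.

Now suppose that $v_\eta$ has undergone $a\le p$ additions and $b$ subtractions. Its coordinate at $(\emptyset,\dots,\emptyset)$ is $a-b$, so (4) gives $(b-a)^2\le R(a+b)$. If $b\ge3a$, then $b-a\ge(a+b)/2$ and hence $a+b\le4R$. Thus $b\le3p+4R$ for every head. ∎

**Lemma 7.** *Let $\mu=\log(2nf\ell)$. While all strings received have length at most $\ell$, the scored run makes at most $2^{O(\mu)}N^{O(\sqrt{f\mu})}$ positive revisions.*

*Proof.* Apply Lemma 4 with $\Lambda=4q\ell^{k+1}$. Then $n\Lambda=2^{O(\mu)}$ and $d=O(\sqrt{f\mu})$. Let $u$ and $v$ be the direct sums of the $u_\eta$ and of the $v_\eta$ over $\eta\in I$, where a head not yet in use has $v_\eta=0$. We follow the changes in $\langle u,v\rangle$.

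A subtraction at a head in $I$ concerns an invalid instance. That instance is not required, so $\langle u,v\rangle$ increases by at least 1.

In a positive revision, each head in $I$ contributes at least $-3$, so the total change is at least $-3q$. If the hypothesis is adequate, Lemma 3(b) gives a required instance in one of the bags. Its head is in $I$, and its bag has at most $\ell^{k+1}$ members. That head contributes at least $-3+\Lambda/\ell^{k+1}$, so the total change is at least

$$-3q+\Lambda/\ell^{k+1}=q\ge1.$$

Let $J$ count the positive revisions and the subtractions at heads in $I$. At most $N$ positive revisions start from an inadequate hypothesis, so $\langle u,v\rangle\ge J-4qN$. By (4), $\|v\|^2\le RqJ$. As in the usual perceptron argument, the Cauchy–Schwarz inequality gives

$$J-4qN\le\|u\|\sqrt{RqJ}.$$

If $J>8qN$, the left side exceeds $J/2$. Hence $J\le\max\{8qN,\ 4Rq\|u\|^2\}$. Finally, $\|u\|^2\le q(n\Lambda)^2N^{O(d)}$ by Lemma 4. ∎

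*Proof of Theorem 1.* By Lemmas 5 and 6, each run makes at most $s^{O(f)}$ revisions. After the last one, no string of $E_t\cap L$ is ever rejected and no $K_t$ contains a violation. By Lemma 2, the final hypothesis defines exactly $L$.

An error at step $t$ forces a revision of the scored run at that step. This is immediate for a false rejection, and follows from Lemma 2 for a false acceptance. So it suffices to bound the revisions by (3). If $\mu>f$, the bound $s^{O(f)}$ is already (3). If $\mu\le f$, then $2^\mu\le s^{\sqrt{f\mu}}$, and Lemmas 6 and 7 give (3).

It remains to check the update time. At step $t$, each of $F,\Pi,V,Z$ has at most $t+2$ elements. Each vector is a sum of at most $t$ signed means, each taken over polynomially many tuples. By (2), a score is a rational number that can be computed exactly. A common denominator is $((t+2)!)^{2k}$ times the product of at most $t$ bag sizes, and this has polynomially many bits.

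Since $k$ is fixed, dynamic programming computes $D$ on $K_t$ in polynomial time, and all possible violations can be examined. Finally, a best subset of $F$ outside $V$ has all its proper subsets in $V$, since they have larger $\rho$. It can therefore be found among the sets $T\cup\{i\}$ with $T\in V$ and $i\in F$. ∎

An *equivalence query* submits a classifier and receives either confirmation that it defines $L$ or an arbitrary misclassified string.

**Corollary 1.** *Given any sample of size $s$ that exposes a description of width $f$ with $n$ rules, $L$ can be learned exactly from membership and equivalence queries, without knowledge of $f$ or $n$. At every moment the total time used is at most $\ell^{O(1)}$ times the bound (3), where $\ell$ is the length of the longest string received so far.*

*Proof.* Use the sample as $E_0$ and the counterexample to $H_{t-1}$ as $w_t$. Any finite sequence can be extended to one containing all of $L$, so Theorem 1 applies. Every step is an error, so (3) bounds the number of steps. Each step takes time polynomial in $s$, $\ell$ and that number. The bound $s^{O(f)}$ does not depend on $\ell$, so the process terminates. ∎

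### 6.2 Fixed width

When $f$ is fixed, as in [1], we can afford to list the rules. We now show that their number need enter the error bound only through its logarithm.

A *candidate* is a rule $T\to\pi[\mathbf U]$, where $\pi$ occurs in the data, and $T$ and the $U_h$ are non-empty sets of at most $f$ available tests. It is *refuted* over $K$ if some $\mathbf y$ over $K$ has $\mathbf U\subseteq\tau(\mathbf y)$ and $T\not\subseteq\tau(\pi[\mathbf y])$. Number the candidates in order of availability, and give the $j$-th the initial weight $4^{-\lceil\log(j+1)\rceil}$. These weights sum to less than 1.

The hypothesis is a CFG made of weighted candidates, with start symbol $\{1\}$. To classify $w$, give each rule a capacity equal to its weight and set $\gamma=0$. While $w$ has a derivation using only rules of positive capacity, do the following:

1. Choose such a derivation with a fixed chart parser.
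2. Let $\delta$ be the least capacity among its rules.
3. Subtract $\delta$ from the capacity of each distinct rule in it, and add $\delta$ to $\gamma$.

Accept $w$ if finally $\gamma\ge1$. A rule left with capacity zero is *exhausted* by $w$. Every round exhausts a rule, so the procedure takes polynomial time.

**Lemma 8.** *(a) Every derivation of $w$ uses an exhausted rule. (b) Each exhausted rule has weight at most $\gamma$, and their total weight is at most $2|w|\gamma$. (c) Any set of rules that meets every derivation of $w$ has total weight at least $\gamma$.*

*Proof.* Part (a) is the stopping condition. For (b), the weight of an exhausted rule is the sum of the amounts subtracted from it, which is at most $\gamma$. Every rule application introduces a terminal or has at least two children, so a derivation has at most $2|w|$ applications. A round therefore removes at most $2|w|\delta$ of capacity in total. For (c), every round removes at least $\delta$ of capacity from the set. ∎

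---

**Algorithm 2.** Start with the candidates available from $E_0$. At step $t\ge1$, do both of the following in order.

1. If some $w\in E_t\cap L$ is rejected, make a *promotion*: double the weights of the rules exhausted by one such $w$, and then add all available candidates that have never been added.
2. Delete all rules refuted over $K_t$.

---

**Theorem 2.** *For each fixed $f$, Algorithm 2 identifies $\mathcal L(f)$ in the limit with polynomial update time. Suppose that a description of width $f$ with $n$ rules is exposed at step $t_0$ by data of size $s$. Then there are $O(t_0+nf\log s)$ false rejections. As long as all strings received have length at most $\ell$, the total number of errors is*

$$O\bigl(\ell\,(t_0+nf\log s)\bigr).$$

*Proof.* There are polynomially many candidates, with degree $O(f)$. Weights are powers of two and, by Lemma 8(b), are doubled only when below 1. So each step takes polynomial time.

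Call $F_A\to\pi[F_{\mathbf B}]$ a target rule if $A\to\pi[\mathbf B]$ is a rule of $G_*$. There are at most $n$ target rules. They are never refuted, and they derive every string of $L$. Their numbers are at most $s^{O(f)}$, so their initial weights are at least $s^{-O(f)}$.

After $t_0$ promotions all target rules are present. By Lemma 8(a) and (b), each later promotion doubles a target rule whose weight is below 1. This can happen $O(f\log s)$ times to each. The total number of promotions is therefore $p=O(t_0+nf\log s)$. Every false rejection causes a promotion.

By Lemma 8(b), the doubling in a promotion creates less than $2\ell$ of weight. So the total weight introduced is at most $1+2\ell p$. Suppose that $H_{t-1}$ accepts $w_t\notin L$. Every derivation of $w_t$ uses a rule refuted over $K_t$, since otherwise induction on the tree would give $1\in\tau(w_t)$. By Lemma 8(c), step $t$ deletes weight at least 1. There are thus at most $1+2\ell p$ false acceptances.

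After the last promotion only finitely many deletions are possible, so the hypothesis converges. The final classifier accepts all of $L$, and it accepts only strings derived by the final grammar. No rule of that grammar is refuted over any $K_t$, so it derives only strings of $L$. Both therefore define $L$. ∎

The following example shows that, with contexts as tests, the width may have to be polynomially large in the size of the grammar.

*Example 1.* For $f\ge2$, let $X=\{a^pb^p:p\ge1\}$ and $Y_j=\{a^pc_j^qb^r: 0\le p\le q,\ q\ge1,\ r\ge0\}$ for $1\le j\le f$. Put

$$L_f=\bigcup_{i=1}^f\#_i\Bigl(X\cup\bigcup_{j\ne i}Y_j\Bigr).$$

This language is generated by the $O(f^2)$ rules

$$S\to\#_iX\mid\#_iW_jc_jB\ \ (i\neq j),\qquad X\to aXb\mid ab,$$

$$W_j\to aW_jc_j\mid W_jc_j\mid a\mid\lambda,\qquad B\to bB\mid\lambda.$$

The $f$ contexts $(\#_i,\lambda)$ together define $X$. A single context $(\#_i,c_jb)$ with $i\ne j$ defines $W_j$, and $(\#_1c_2b,\lambda)$ defines $B$. Removing empty rules gives a description of width $f$ that is exposed by a sample of size $O(f^2)$.

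No description by contexts has smaller width. Pumping $\#_1a^pb^p$ in any grammar for $L_f$ gives a non-terminal with $A\Rightarrow^*a^eAb^e$, $e\ge1$, that derives a string of $a^+b^+$. Every context in $F_A$ accepts that string, and so has the form $(\#_ia^p,b^r)$. If $|F_A|<f$, some $\#_j$ is absent from these contexts, and then $c_j^q\in F_A'$ for large $q$. Condition 3 gives $a^{et}c_j^qb^{et}\in F_A'$ for all $t$, which is false once $et>q$.

A learner that lists the sets of $f$ contexts out of $f^2$ handles $2^{\Omega(f\log f)}$ sets. With counterexamples of polynomial length, Corollary 1 learns $L_f$ in total time $2^{O(\sqrt f\log^{3/2}f)}$.

## 7 Discussion

Theorem 1 removes $f$ from the degree of the update time, and Theorem 2 removes it from the degree of the error bound. It is natural to ask for both at once. That would give a polynomial time algorithm for learning DNF formulas, as the next result shows.

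**Proposition 1.** *Let $\Phi$ be a DNF formula over $m\ge2$ variables with $\sigma$ terms, each having at most $f\ge1$ literals. There is a language $L_\Phi$ over $2m+4$ letters with the following properties.*

1. *It has a description by contexts of width $f$ with $O(m(m+\sigma))$ rules.*
2. *This description is exposed by a positive sample of size $O(m^2)$ that does not depend on $\Phi$.*
3. *A learner for $L_\Phi$ using this sample and membership and equivalence queries can be simulated, with polynomial overhead and counterexamples of length $m+1$, to learn $\Phi$ from the same kinds of queries.*

*Proof.* With $x$ ranging over $\{0,1\}^m$, let

$$L_\Phi=\{\diamond\diamond\}\cup\{\diamond x:\Phi(x)=1\}\cup\{\#x\}\cup\{\#_{i,b}\,x:x_i=b\}.$$

We may assume that each term is satisfiable. Let $t$ range over the terms of $\Phi$, the single literals and the empty term. For $1\le j\le m$, let $A_{t,j}$ generate the strings $x_j\cdots x_m$ that satisfy the literals of $t$ with index at least $j$. Its rules are $A_{t,j}\to bA_{t,j+1}$, or $A_{t,m}\to b$, for the permitted bits $b$. The start rules produce $\diamond\diamond$, or a marker followed by the appropriate $A_{t,1}$.

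The non-terminal $A_{t,j}$ is defined by the contexts $(\#_{i,b}0^{j-1},\lambda)$, one for each literal "$x_i=b$" of $t$ with $i\ge j$. If there are no such literals, it is defined by $(\#0^{j-1},\lambda)$. The strings $\diamond\diamond$, $\#0^m$, $\#1^m$ and $\#_{i,b}0^{i-1}b0^{m-i}$ expose this description.

A membership query to $L_\Phi$ needs at most one query to $\Phi$. Given a classifier $H$, submit $x\mapsto H(\diamond x)$ as a hypothesis for $\Phi$. Stop if it is correct, and otherwise return $\diamond x$ for the counterexample $x$. ∎

Our algorithms work uniformly over all alphabets. Suppose that, for such a learner, the exponent in Corollary 1 could be lowered to $f^\alpha\log^{O(1)}(2nf\ell)$. Since $f\le m$, DNF formulas of polynomial size would be learnable in time $2^{m^\alpha\log^{O(1)}m}$. For $\alpha<1/3$ this would beat the bound of Klivans and Servedio [11], the best that we know of. We reach $\alpha=1/2$ and leave the gap open.

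A second question concerns the representation. Clark [1] argued that combining information from different derivations makes the whole lattice usable in parsing. Both of our classifiers combine derivations, and this is also how they obtain their error bounds. If every prediction must be made by the current CFG alone, we prove only the bound $s^{O(f)}$. We do not know whether its exponent can be made sublinear in $f$.

## 8 Conclusion

The languages with the finite context property can be identified by one learner with no bound on the number of contexts per non-terminal. Once the contexts and frames have appeared, its total cost with arbitrary counterexamples has an exponent of about $\sqrt f$ in place of $f$. For fixed $f$, logarithmic dependence of the number of errors on the number of candidate rules is attainable with polynomial update time. The arguments use only that non-terminals are intersections of tests decidable by membership queries, so they apply equally to negated contexts and to regular expressions over contexts.
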